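# A Short Proof of Inner and Outer Bounds for Secure and Private Function Computation, with Corrected Cardinality Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two nodes observe noisy measurements of an i.i.d. remote source and send public messages to a fusion center, which computes a per-letter function losslessly. All alphabets are finite, and storage, secrecy, and privacy rates are constrained. We give a short proof of the inner and outer bounds that Günlü (2022) stated for this problem. The inner bound follows by replacing the test channels with deterministic quantizers and applying Slepian–Wolf coding, with no analysis of what the eavesdropper can decode. The outer bound follows from a single-encoder argument and a one-time pad. The original theorem also states cardinality bounds, whose proof was omitted. We prove them for the inner bound. For the outer bound we show by an example that they are false, and we replace them with bounds that depend on the alphabets of both nodes.

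**Keywords:** secure function computation; remote source; information-theoretic privacy; functional representation; cardinality bounds.

## 1. Introduction

In distributed function computation, nodes that hold correlated sequences communicate so that a fusion center can evaluate a function of them [2]. If the links are public, the messages also inform an eavesdropper. Secure source coding with side information at an eavesdropper is studied in [3], and function computation with secrecy and privacy constraints in [4]. A remote source is introduced in [5], where the rate region for one transmitting node is found. Inner and outer bounds for two transmitting nodes are given in [1, Theorem 1], which is the subject of this paper.

The achievability proof in [1] applies the output statistics of random binning (OSRB) method [6] with eight bin indices. It bounds the leakage to the eavesdropper through six decodability cases imported from [5]. The converse treats each constraint separately, and the proof of the cardinality bounds is omitted. Recent work on a related model, in which leakage is measured only at the decoder, also relies on OSRB [7].

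### 1.1. Methods and Their Origins

Our inner bound uses a weak form of the strong functional representation lemma of Li and El Gamal [8], which strengthens a result in [9]. We prove the form that we need. Its construction is that of [8, Remark 1], and one Jensen step follows [10]. Combining this lemma with time sharing and a classical coding theorem on blocks is also an idea from [8], and channel simulation was used for source coding with side information in [11]. The two-layer code structure is that of [1,3–5].

The single-letterization in our converse is a minor variant of those in [1,3,5]. It is known that shared randomness can weaken outer bounds that impose only one Markov chain per encoder [12, Section 3.1], and our one-time pad exploits this effect. The code in our example is in the style of the private simultaneous message protocols of [13].

### 1.2. Summary of Contributions

All results concern lossless computation with two transmitting nodes and finite alphabets.

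- We prove the inner bound of [1, Theorem 1], including its cardinality bounds, with deterministic encoders. All three leakages follow from four entropy estimates that hold without case distinctions.
- We prove the outer bound of [1, Theorem 1], also for stochastic encoders, with corrected cardinality bounds. One chain rule and one telescoping sum cover all constraints.
- We show that the cardinality bounds printed in [1] are false for the outer bound. This is the only clause of that theorem that we do not prove.

Apart from basic properties of entropy, the proofs use only Carathéodory's theorem and the Slepian–Wolf (SW) theorem for one source with side information.

### 1.3. Organization

Section 2 defines the problem, and Section 3 states the results. Section 4 gives the example. Section 5 proves the inner and outer bounds and does not depend on Section 4. Section 6 concludes the paper.

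### 1.4. Notation

Logarithms are to base 2, and $[a]^-=\min\{a,0\}$. We write $X^n=(X_1,\dots,X_n)$ and $X_i^n=(X_i,\dots,X_n)$, and $X^{n\setminus i}$ is $X^n$ without $X_i$. Calligraphic letters denote alphabets. Pairs are abbreviated as
$$S=(\widetilde X_1,\widetilde X_2),\qquad U=(U_1,U_2),\qquad V=(V_1,V_2),\qquad W=(W_1,W_2).$$

## 2. System Model

The sequences $(X^n,S^n,Y^n,Z^n)$ are i.i.d. on finite alphabets according to
$$P_X\,P_{\widetilde X_1|X}\,P_{\widetilde X_2|X}\,P_{YZ|X}. \tag{1}$$
Node $j\in\{1,2\}$ encodes $\widetilde X_j^n$ into a public message $W_j$. The fusion center observes $(W,Y^n)$ and forms an estimate $\widehat F^n$ of $F^n$, where $F_i=f(S_i,Y_i)$. The eavesdropper (Eve) observes $(W,Z^n)$.

**Definition 1.** A tuple $(R_{\rm s},R_{{\rm w},1},R_{{\rm w},2},R_{\ell,\rm Dec},R_{\ell,\rm Eve})$ is *achievable* if for every $\delta>0$ there is a code of some length $n$ with
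$$\Pr[\widehat F^n\ne F^n]\le\delta\qquad\text{(reliability)}\tag{2}$$
$$I(S^n,Y^n;W|Z^n)\le n(R_{\rm s}+\delta)\qquad\text{(secrecy)}\tag{3}$$
$$\log|\mathcal W_j|\le n(R_{{\rm w},j}+\delta),\quad j=1,2\qquad\text{(storage)}\tag{4}$$
$$I(X^n;W|Y^n)\le n(R_{\ell,\rm Dec}+\delta)\qquad\text{(privacy, decoder)}\tag{5}$$
$$I(X^n;W|Z^n)\le n(R_{\ell,\rm Eve}+\delta)\qquad\text{(privacy, Eve).}\tag{6}$$
The region $\mathcal R$ is the closure of the set of achievable tuples.

Every code, deterministic or stochastic, satisfies the Markov chain
$$W-S^n-X^n-(Y^n,Z^n).\tag{7}$$
In particular, the left side of (3) equals $I(S^n;W|Z^n)$.

## 3. Inner and Outer Bounds

Consider a joint distribution of finite random variables $(Q,V_1,V_2,U_1,U_2,S,X,Y,Z)$ with marginal (1), and put $F=f(S,Y)$. We call it *admissible* if $H(F|U,Y)=0$. The definition of admissibility in [1] also contains two Markov chains, which are implied by each of (14) and (18) below. Define
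$$\Delta=I(U;Z|V,Q)-I(U;Y|V,Q).$$

**Theorem 1.** *(Inner Bound) The region $\mathcal R$ contains every tuple that satisfies*
$$R_{\rm s}\ge I(U;S|Z)+[\Delta]^-\tag{8}$$
$$R_{{\rm w},1}\ge b_1:=I(V_1;\widetilde X_1|V_2,Y)+I(U_1;\widetilde X_1|V_1,U_2,Y)\tag{9}$$
$$R_{{\rm w},2}\ge b_2:=I(V_2;\widetilde X_2|V_1,Y)+I(U_2;\widetilde X_2|U_1,V_2,Y)\tag{10}$$
$$\begin{aligned}R_{{\rm w},1}+R_{{\rm w},2}\ge{}& I(V_1;\widetilde X_1|Y)+I(V_2;\widetilde X_2|V_1,Y)\\&+I(U_1;\widetilde X_1|V_1,V_2,Y)+I(U_2;\widetilde X_2|U_1,V_2,Y)\end{aligned}\tag{11}$$
$$R_{\ell,\rm Dec}\ge I(U;X|Y)\tag{12}$$
$$R_{\ell,\rm Eve}\ge I(U;X|Z)+[\Delta]^-\tag{13}$$
*for some admissible distribution of the form*
$$P_{Q|V_1V_2}\,P_{V_1|U_1}P_{U_1|\widetilde X_1}\,P_{V_2|U_2}P_{U_2|\widetilde X_2}\,P_{SXYZ}.\tag{14}$$
*This set of tuples is unchanged if one requires*
$$|\mathcal Q|\le2,\qquad|\mathcal V_j|\le|\widetilde{\mathcal X}_j|+6,\qquad|\mathcal U_j|\le(|\widetilde{\mathcal X}_j|+6)^2,\qquad j=1,2.\tag{15}$$

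*(Outer Bound) Every tuple in $\mathcal R$ satisfies (8), (11)–(13), and*
$$R_{{\rm w},1}\ge b_1-I(V_1;V_2|\widetilde X_1,Y)-I(U_1;U_2|\widetilde X_1,Y,V_1)\tag{16}$$
$$R_{{\rm w},2}\ge b_2-I(V_2;V_1|\widetilde X_2,Y)-I(U_2;U_1|\widetilde X_2,Y,V_2)\tag{17}$$
*for some admissible distribution with the Markov chains*
$$(Q,V_j)-U_j-\widetilde X_j-X-(\widetilde X_{3-j},Y,Z),\qquad j=1,2.\tag{18}$$
*One can take $Q$ constant, $|\mathcal V_j|\le M$, and $|\mathcal U_j|\le M^2$, where $M=|\widetilde{\mathcal X}_1||\widetilde{\mathcal X}_2|+4$.*

As in the converse proof of [1], the outer bound ranges over all admissible joint distributions that satisfy (18). Theorem 1 is then [1, Theorem 1] except for its last sentence, because [1] asserts (15) for the outer bound. If both observations are binary, then $M=8$ and that assertion holds. In general it fails, as the next result shows.

**Theorem 2.** *Let $\lambda\ge1$ be an integer and $p=1/(2\lambda+2)$. There are a source (1) with $|\widetilde{\mathcal X}_1|=4$ and a function $f$ such that $(1-p,\,1,\,1,\,2,\,1-p)\in\mathcal R$, whereas every admissible distribution satisfying (18) has*
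$$I(U;S|Z)+[\Delta]^-\ \ge\ 1-p+p\big(\lambda-2\log(|\mathcal U_1||\mathcal V_1|)\big).\tag{19}$$

For this source, (15) gives $|\mathcal U_1||\mathcal V_1|\le1000<2^{10}$. With $\lambda=20$, the achievable rate $R_{\rm s}=1-p$ therefore violates (8) by a fixed margin for every distribution allowed by (15) and (18). Restricting the class of distributions further cannot remove the violation. Since $\lambda$ is arbitrary, no bounds on $|\mathcal U_1|$ and $|\mathcal V_1|$ in terms of $|\widetilde{\mathcal X}_1|$ alone are valid for the outer bound.

## 4. An Example for the Cardinality Bounds

The nodes in this example collect common bits over many symbols and spend them as long keys on rare symbols. Auxiliary random variables with small alphabets cannot imitate this.

*Proof of Theorem 2.* Let $E,K,J,L_0,L_1$ be independent. Here $E$ is a bit with $\Pr[E=1]=p$, the bits $K$ and $J$ are fair, and $L_0,L_1$ are uniform on $\{0,1\}^\lambda$. Each observation consists of $E$ and the following entry.

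| | $\widetilde X_1$ | $\widetilde X_2$ | $Y$ | $Z$ |
|---|---|---|---|---|
| $E=0$ | $K$ | $K$ | constant | constant |
| $E=1$ | $J$ | $(L_0,L_1)$ | $(1-J,L_{1-J})$ | $(J,L_J)$ |

Take $X=S$ and $f(S,Y)=S$. Then (1) holds and $|\widetilde{\mathcal X}_1|=4$.

**Achievability.** Let $N_e$ be the number of positions with $E=e$. Both nodes know $N_0$ common bits. Since $2\lambda p<1-p$, we have $2\lambda N_1\le N_0$ with probability tending to one. If this fails, the messages are constant.

Otherwise, assign to each position with $E=1$ two fresh keys $K_0,K_1$, each made of $\lambda$ common bits. For that position, node 1 sends $K_J$ and node 2 sends $(L_0\oplus K_0,\,L_1\oplus K_1)$. Node 1 also sends the unused common bits. Each message has at most $n$ bits and is padded to length $n$.

The fusion center obtains $L_J$ from $K_J$, and it obtains $K_{1-J}$ from $L_{1-J}$. Hence it recovers $S^n$.

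Given $Z^n$, the messages are determined by the unused common bits and the pairs $(K_J,\,L_{1-J}\oplus K_{1-J})$, which total $N_0$ bits. Both leakages to Eve are thus at most $H(W|Z^n)\le\mathbb E[N_0]=n(1-p)$. The leakage to the fusion center is at most $H(W)\le2n$.

**Lower Bound.** Let primes denote conditioning on $E=1$. The bit $E$ is a function of $Y$ and also of $Z$. When $E=0$, both $Y$ and $Z$ are constant, so admissibility forces $U$ to determine $K$. Therefore
$$I(U;S|Z)=1-p+p\,\big(\lambda-H'(S|U,Z)\big),\qquad\Delta=p\,\Delta'.$$

Given $E=1$, the chain (18) for $j=2$ makes $J$ independent of $(L_0,L_1,U_2,V_2,Q)$. Flipping $J$ preserves the joint distribution of these variables and exchanges $Y$ with $Z$. It follows that
$$H'(S|U,Z)\le H'(L_0,L_1|U_2,Z)=H'(L_0,L_1|U_2,Y)\le\log|\mathcal U_1|,$$
where the last step is admissibility.

The same symmetry gives $H'(Z|V_2,Q)=H'(Y|V_2,Q)$ and $H'(Z|U_2,V_2,Q)=H'(Y|U_2,V_2,Q)$. Conditioning on a further variable lowers an entropy by at most the logarithm of that variable's alphabet size. Hence
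$$\begin{aligned}\Delta'&=\big[H'(Z|V,Q)-H'(Y|V,Q)\big]+\big[H'(Y|U,V,Q)-H'(Z|U,V,Q)\big]\\&\ge-\log|\mathcal V_1|-\log(|\mathcal U_1||\mathcal V_1|).\end{aligned}$$
Combining the three displays gives (19). ∎

## 5. Proof of Theorem 1

### 5.1. Preliminaries

Suppose that $Q$ is constant, $V$ is a function of $U$, and $U-S-X-(Y,Z)$ is a Markov chain. For $B\in\{X,Y,Z\}$, define
$$h_B=I(U;S|B)=I(U;S)-I(U;B),\qquad h_*=h_Y+I(V;Y)-I(V;Z).\tag{20}$$
The chain rule gives $I(U;X|B)=h_B-h_X$ and
$$h_*=h_Z+\Delta=I(V;S|Z)+I(U;S|V,Y).\tag{21}$$
With $h=\min\{h_Z,h_*\}$, the bounds (8), (12), and (13) become
$$R_{\rm s}\ge h,\qquad R_{\ell,\rm Dec}\ge h_Y-h_X,\qquad R_{\ell,\rm Eve}\ge h-h_X.\tag{22}$$

Suppose also that each $V_j$ is a function of $U_j$. Replacing $\widetilde X_1$ and $\widetilde X_2$ by $S$ in (11) then gives the chain rule expansion of $h_Y$. So the right side of (11) is at most $h_Y$, and it equals $h_Y$ under (14).

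The first lemma writes a channel as a mixture of deterministic maps, at almost no cost in entropy.

**Lemma 1** (cf. [8]). *For finite random variables $(A,T)$, there is a random map $\Phi:\mathcal A\to\mathcal T$ with $\Pr[\Phi(a)=t]=P_{T|A}(t|a)$ and the following property. If $B$ is finite, $\Phi$ is independent of $(A,B)$, and $T=\Phi(A)$, then*
$$H(T|B,\Phi)\le I(A;T|B)+\log\big(2H(T)+4\big).\tag{23}$$

*Proof.* Discard letters of probability zero. Let $C=(C_t)_{t\in\mathcal T}$ be independent exponential random variables of mean one, independent of $(A,B)$, and put
$$\Phi(a)=\arg\min_t\ C_t/P(t|a).$$
The competing terms are independent exponentials whose rates $P(t|a)$ sum to one. Hence $\Phi(a)$ has the required distribution, and the minimum $\xi=C_T/P(T|A)$ has mean one.

Let $q_t=\min\{1,P(t)/C_t\}$ and $\Sigma=\sum_tq_t$. Splitting the integral for $\mathbb E[q_t]$ at $P(t)$ and at $1$ gives $\mathbb E[q_t]\le P(t)\big(2+\ln(1/P(t))\big)$. Thus $\mathbb E[\Sigma]\le2+H(T)$. We have
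$$\begin{aligned}H(T|\Phi)=H(T|C)&\overset{(a)}\le\mathbb E\log\frac{\Sigma}{q_T}\ \le\ \mathbb E\log\Sigma+\mathbb E\log\Big(1+\frac{C_T}{P(T)}\Big)\\&=\mathbb E\log\Sigma+I(A;T)+\mathbb E\log\Big(\frac{P(T)}{P(T|A)}+\xi\Big)\\&\overset{(b)}\le\log\big(2+H(T)\big)+I(A;T)+1.\end{aligned}$$
Step $(a)$ holds because $q_t/\Sigma$ is a distribution on $\mathcal T$ determined by $C$. Step $(b)$ is Jensen's inequality with $\mathbb E[P(T)/P(T|A)]\le1$.

Finally, $H(T|B,\Phi)=H(T|\Phi)-I(T,\Phi;B)\le H(T|\Phi)-I(T;B)$. The Markov chain $T-A-B$ gives $I(A;T)-I(T;B)=I(A;T|B)$, and (23) follows. ∎

The second lemma is a two-layer version of the usual support lemma [14].

**Lemma 2.** *Let $A,U$ be finite and let $V$ be a function of $U$. Consider $r$ quantities of the form*
$$\sum_vP(v)\,\alpha(P_{A|V=v})+\sum_uP(u)\,\beta(P_{A|U=u})$$
*with real-valued functions $\alpha,\beta$. Keeping $P_{A|U}$ and the map $U\mapsto V$ fixed, one can reweight $P_U$ within its support so that $P_A$ and the $r$ quantities are unchanged, $V$ takes at most $|\mathcal A|+r$ values, and each of them comes from at most $|\mathcal A|+r$ values of $U$.*

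*Proof.* By Carathéodory's theorem, a convex combination of points in an affine space of dimension $|\mathcal A|-1+r$ is a convex combination of at most $|\mathcal A|+r$ of them. Apply it first to each $P_{U|V=v}$, preserving $P_{A|V=v}$ and the $r$ conditional means of the $\beta$ terms. Then apply it to $P_V$, preserving $P_A$ and the $r$ quantities. ∎

If further variables are generated from $A$ through a fixed channel, then every conditional entropy among them and $A$, additionally conditioned on $U$ or on $V$, has the form in Lemma 2. So do constants and linear combinations of such entropies.

### 5.2. Inner Bound

Fix an admissible distribution (14). Since $Q$ depends on the other variables only through $V$, it drops out of $\Delta$, and we take it constant. Replacing $U_j$ by $(U_j,V_j)$ changes none of the bounds. We may thus assume that $V_j$ is a function of $U_j$, so Section 5.1 applies.

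**Quantization.** Put
$$(T_1,T_2,T_3,T_4)=(V_1,V_2,U_1,U_2),\qquad(A_1,A_2,A_3,A_4)=\big(\widetilde X_1,\widetilde X_2,(\widetilde X_1,V_1),(\widetilde X_2,V_2)\big),$$
and $T_{<i}=(T_1,\dots,T_{i-1})$. Each $A_i$ is a function of $(S,T_{<i})$, and (14) gives the Markov chain $T_i-A_i-(S,X,Y,Z,T_{<i})$.

Let boldface denote blocks of $k$ i.i.d. letters. Take $\Phi_i$ from Lemma 1 for the pair $(\mathbf A_i,\mathbf T_i)$, with $\Phi_1,\dots,\Phi_4$ independent of each other and of the sources. Write $\Phi=(\Phi_1,\dots,\Phi_4)$, and generate $\mathbf T_i=\Phi_i(\mathbf A_i)$ for $i=1,\dots,4$ in turn. The resulting blocks have exactly the i.i.d. distribution given by (14).

The map $\Phi_i$ is independent of $(\mathbf A_i,\mathbf T_{<i},\mathbf Y,\mathbf Z)$, and the last term of (23) is $O(\log k)$. Hence, for $B\in\{Y,Z\}$,
$$H(\mathbf T_i|\mathbf T_{<i},\mathbf B,\Phi)\le k\,I(T_i;S|T_{<i},B)+o(k).\tag{24}$$
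Adding instances of (24) and using (21) gives the first three of the following estimates:
$$\begin{aligned}H(\mathbf U|\mathbf Y,\Phi)&\le kh_Y+o(k)\\H(\mathbf U|\mathbf Z,\Phi)&\le kh_Z+o(k)\\H(\mathbf V|\mathbf Z,\Phi)+H(\mathbf U|\mathbf V,\mathbf Y,\Phi)&\le kh_*+o(k)\\H(\mathbf U|\mathbf X,\Phi)&\ge kh_X.\end{aligned}\tag{25}$$
The fourth holds because $H(\mathbf U|\mathbf X,\Phi)=I(\mathbf U,\Phi;\mathbf S|\mathbf X)\ge I(\mathbf U;\mathbf S|\mathbf X)$.

**Coding for Fixed Quantizers.** Fix a value $\varphi$ of $\Phi$ that has positive probability, and write $H_\varphi$ for entropies given $\Phi=\varphi$. The source distribution is unchanged, and $(\mathbf V_j,\mathbf U_j)$ is now a function of $\widetilde{\mathbf X}_j$. By admissibility, $(\mathbf U,\mathbf Y)$ still determines $\mathbf F$.

The SW theorem [15] states that, for a finite i.i.d. pair $(A^m,B^m)$, there is a function of $A^m$ with $mH(A|B)+o(m)$ bits that, together with $B^m$, recovers $A^m$ with error probability tending to zero. Apply it to $m$ blocks, so that $n=km$. We obtain functions $G_i$ of $\mathbf T_i^m$ with
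$$mH_\varphi(\mathbf T_i|\mathbf T_{<i},\mathbf Y)+o(m)$$
bits. The nodes send $W_1=(G_1,G_3)$ and $W_2=(G_2,G_4)$. The fusion center decodes $\mathbf T_1^m,\dots,\mathbf T_4^m$ in this order and computes $F^n$. The error probability tends to zero.

**Secrecy and Privacy Leakages.** The encoders are deterministic. By (7), the left sides of (3), (5), and (6) are therefore
$$H(W|Z^n),\qquad H(W|Y^n)-H(W|X^n),\qquad H(W|Z^n)-H(W|X^n).$$
These entropies satisfy
$$\begin{aligned}H(W|Y^n)&\le mH_\varphi(\mathbf U|\mathbf Y)\\H(W|Z^n)&\le mH_\varphi(\mathbf U|\mathbf Z)\\H(W|Z^n)&\le mH_\varphi(\mathbf V|\mathbf Z)+mH_\varphi(\mathbf U|\mathbf V,\mathbf Y)+o(m)\\H(W|X^n)&\ge mH_\varphi(\mathbf U|\mathbf X)-o(m).\end{aligned}\tag{26}$$
The first two lines hold because $W$ is a function of $\mathbf U^m$. For the third, $(G_1,G_2)$ is a function of $\mathbf V^m$, and the entropy of $(G_3,G_4)$ is at most its length. For the fourth,
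$$H(W|X^n)\ge H(\mathbf U^m|X^n,Y^n)-H(\mathbf U^m|W,Y^n).$$
The first term equals $mH_\varphi(\mathbf U|\mathbf X)$, and the second is $o(m)$ by Fano's inequality.

**Time Sharing and Storage Rates.** There are finitely many values $\varphi$. Run the code for each $\varphi$ on its own $\lceil mP_\Phi(\varphi)\rceil$ blocks. The total error probability still tends to zero. Message lengths and the entropies on the left of (26) add over these independent parts, so each $H_\varphi(\cdot|\cdot)$ is replaced by its average $H(\cdot|\cdot,\Phi)$.

Let $m\to\infty$ and then $k\to\infty$. By (25), the leakage rates are at most the right sides of (22). By (24), the storage rates are at most
$$\big(I(V_1;S|Y)+I(U_1;S|V,Y),\ \ I(V_2;S|V_1,Y)+I(U_2;S|U_1,V_2,Y)\big)=(h_Y-b_2,\ b_2).$$

Exchanging the nodes gives $(b_1,\,h_Y-b_1)$ with the same leakage bounds. Time sharing between these two families of codes gives the segment joining the two points. Every pair satisfying (9)–(11) dominates a point of that segment: the first endpoint if $R_{{\rm w},1}\ge h_Y-b_2$, and $(R_{{\rm w},1},\,h_Y-R_{{\rm w},1})$ otherwise. This proves achievability.

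**Cardinality Bounds.** All bounds are determined by the six quantities $b_1,b_2,h_X,h_Y,h_Z,h_*$. Apply Lemma 2 to them with $(\widetilde X_1,U_1,V_1)$ in the role of $(A,U,V)$, keeping the channel from $\widetilde X_1$ to $(\widetilde X_2,X,Y,Z,U_2,V_2)$ fixed. The new distribution has the form (14). Its support has not grown, so it is admissible. Repeating this for node 2 gives (15). ∎

### 5.3. Outer Bound

We first treat the two nodes as a single encoder with auxiliary random variables $(\bar V,\bar U)$. We then split these variables between the nodes.

**Single-Letterization.** Fix a tuple in $\mathcal R$, a number $\delta>0$, and a code satisfying (2)–(6). Let $\tau$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $(S,X,Y,Z)=(S_\tau,X_\tau,Y_\tau,Z_\tau)$ and
$$\bar V=(W,Z^{\tau-1},Y_{\tau+1}^n,\tau),\qquad\bar U=(\bar V,X^{\tau-1},Y^{\tau-1}).$$
The code accesses letter $i$ only through $S_i$, so $\bar U-S-X-(Y,Z)$ is a Markov chain. Define $h_X,h_Y,h_Z,h_*$ by (20) for the pair $(\bar V,\bar U)$.

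For $A\in\{S,X\}$, we have
$$\begin{aligned}I(W;A^n|Y^n)&\overset{(a)}=I(W;A^n,X^n,Z^n|Y^n)\\&\overset{(b)}=\sum_{i=1}^nI(W,A^{i-1},X^{i-1},Z^{i-1},Y^{n\setminus i};A_i,X_i,Z_i|Y_i)\\&\ge nI(\bar U;A|Y),\end{aligned}\tag{27}$$
where $(a)$ uses (7), and $(b)$ uses the chain rule and the independence of the letters. By (7) and a telescoping sum,
$$\begin{aligned}I(W;A^n|Z^n)-I(W;A^n|Y^n)&=I(W;Y^n)-I(W;Z^n)\\&=\sum_{i=1}^n\big[I(W;Z^{i-1},Y_i^n)-I(W;Z^i,Y_{i+1}^n)\big]\\&=\sum_{i=1}^n\big[I(W;Y_i|Z^{i-1},Y_{i+1}^n)-I(W;Z_i|Z^{i-1},Y_{i+1}^n)\big]\\&=n\big[I(\bar V;Y)-I(\bar V;Z)\big]=n(h_*-h_Y).\end{aligned}\tag{28}$$

Combine (27) and (28) with (3)–(6) and with $\log(|\mathcal W_1||\mathcal W_2|)\ge I(W;S^n|Y^n)$. Up to a slack of $2\delta$, we obtain
$$R_{{\rm w},1}+R_{{\rm w},2}\ge h_Y,\quad R_{\rm s}\ge h_*,\quad R_{\ell,\rm Dec}\ge h_Y-h_X,\quad R_{\ell,\rm Eve}\ge h_*-h_X.\tag{29}$$
Moreover, $(\bar U,Y)$ contains $(W,Y^n,\tau)$, so (2) gives
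$$\varepsilon:=\min_g\Pr[F\ne g(\bar U,Y)]\le\delta.$$

**Cardinality Bounds and Admissibility.** The minimum defining $\varepsilon$ can be taken separately for each value of $\bar U$, so $\varepsilon$ has the form in Lemma 2 with $A=S$. Apply that lemma to $h_X,h_Y,h_*,\varepsilon$. After relabeling, we may assume that $\bar U=(\bar V,\bar V')$ takes values in $\mathbb Z_M^2$.

The channels from $S$ to $\mathbb Z_M^2$ form a compact set, on which these four quantities are continuous. Letting $\delta\to0$ along a convergent subsequence gives a pair $(\bar V,\bar U)$ for which (29) holds exactly and $H(F|\bar U,Y)=0$.

**Splitting by a One-Time Pad.** Let $K,K'$ be uniform on $\mathbb Z_M$ and independent of each other and of all other variables. Take $Q$ constant and
$$V_1=K,\qquad U_1=(K,K'),\qquad V_2=K+\bar V,\qquad U_2=(K+\bar V,\ K'+\bar V').$$
These variables have the stated cardinalities. Each $U_j$ determines $V_j$ and, taken alone, is independent of $(S,X,Y,Z)$. Hence (18) holds.

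The pair $U$ is in bijection with $(\bar U,K,K')$, and $V$ with $(\bar V,K)$. Since the keys are independent of $(\bar U,S,X,Y,Z)$, the new distribution is admissible, satisfies $U-S-X-(Y,Z)$, and has the same $h_X,h_Y,h_Z,h_*$. As $h_*\ge h$, the inequalities (29) imply (22), that is, (8), (12), and (13). They also imply (11), whose right side is at most $h_Y$.

Finally, by the chain rule, the right side of (16) equals
$$I(U_1;\widetilde X_1|Y)-I(V_1;V_2|Y)-I(U_1;U_2|V_1,Y).$$
The first term is zero, so this expression is nonpositive and (16) holds. The same argument gives (17). ∎

**Remark 1.** The converse uses only the Markov chain (7) and never the separation of the encoders. The outer bound of [1] therefore also holds when the two nodes cooperate fully. To exclude tuples that are achievable only with cooperation, an outer bound needs stronger conditions on the auxiliary random variables than (18).

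## 6. Conclusion

We gave a short proof of the inner and outer bounds of [1] for lossless function computation with two transmitting nodes and finite alphabets. Once the test channels are replaced by deterministic quantizers, every leakage is a conditional entropy of the messages or a difference of two such entropies, and SW coding suffices. The outer bound reduces to a single-encoder converse followed by a one-time pad. The cardinality bounds stated in [1] are valid for the inner bound and false in general for the outer bound. For the latter, $|\mathcal V_j|\le M$ and $|\mathcal U_j|\le M^2$ with $M=|\widetilde{\mathcal X}_1||\widetilde{\mathcal X}_2|+4$ suffice.
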